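\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,url}

\newcommand{\Sch}{\mathbf{S}}
\newcommand{\Gr}{\mathbf{G}}
\newcommand{\Lab}{\mathbf{L}}
\newcommand{\Abs}{\mathbf{A}}
\newcommand{\sdef}{\mathbf{def}}
\newcommand{\extends}{\mathop{\mathsf{extends}}}
\newcommand{\closed}{\mathop{\mathsf{closed}}}
\newcommand{\extra}{\mathop{\mathsf{extra}}}
\newcommand{\notop}{\mathop{\mathsf{not}}}
\newcommand{\andop}{\mathbin{\mathsf{and}}}
\newcommand{\orop}{\mathbin{\mathsf{or}}}
\newcommand{\shp}[1]{\langle\,#1\,\rangle}
\newcommand{\tc}[2]{#1\,@#2}
\newcommand{\anc}{\mathit{anc}}
\newcommand{\props}{\mathit{props}}
\newcommand{\extte}{\textit{ext-te}}
\newcommand{\restr}{\mathit{restr}}
\newcommand{\taumax}{\tau_{\max}}

\begin{document}
\title{Stratified Shape Expressions with Inheritance:\\ a Short Proof for the Maximal Typing}
\author{Claude}
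\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Maximal Typing}
\institute{}
\maketitle

\begin{abstract}
The semantics of Shape Expressions (ShEx) with inheritance rests on a theorem of Boneva et al.: the maximal typing, built stratum by stratum, is correct and does not depend on the stratification.
We obtain both parts from one short induction, which identifies the maximal typing with the limit of a sequence defined without strata.
The theorem needs a correction, because its hypotheses overlook \emph{nested} uses of $\mathsf{extends}$, those that are not the head of an extendable definition.
We give a counterexample to the printed statement, and prove the theorem with nested uses counted in the stratification and acyclicity conditions.
For schemas without nested uses, our hypotheses are exactly the original ones.
\keywords{RDF \and ShEx \and inheritance \and stratified negation}
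\end{abstract}

\section{Introduction}

ShEx is a schema language for RDF graphs~\cite{spec}.
A schema gives names, called labels, to constraints on nodes, and these constraints can refer to one another recursively and under negation.
Boneva, Labra Gayo, Prud'hommeaux, Thornton and Waagmeester~\cite{inh} have added multiple inheritance and abstract labels to the language.

Which nodes conform to which labels is determined by the \emph{maximal typing}.
To construct it, one distributes the labels into strata and treats the strata from the bottom up.
The main theorem of~\cite{inh}, stated there as Proposition~1 and Lemma~2, says that the result is a correct typing and is the same for all stratifications.
Correctness is argued by induction on the strata, with a further induction on evaluation trees in both the base case and the step.
Independence is a separate, sketched argument that goes through a most refined stratification.

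We prove both parts at once.
We read satisfaction as a propositional formula, and evaluate its negated variables in a second typing that is held fixed, as is done in logic programming~\cite{gl,vg}.
Closure under union is then immediate.
Taking the union repeatedly gives a sequence of typings whose definition mentions no strata, and a single induction shows that every stratification computes the limit of this sequence.
The proof uses no external result.

The hypotheses of~\cite{inh} must be corrected on one point.
The syntax allows $\extends$ to be nested inside a definition, but the dependency graph ignores such uses, and this makes the printed theorem false (Example~\ref{ex:false}).
We count them as dependencies, negative ones when they are negated, and we exclude cycles of $\extends$.
Nothing changes for schemas without nested $\extends$, and no construct is removed from the language.

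Sect.~\ref{sec:example} shows the idea on an example and fixes notation.
Sect.~\ref{sec:syntax} recalls the syntax.
Sect.~\ref{sec:semantics} recalls the semantics and states the results, from which Sect.~\ref{sec:algo} derives a validation algorithm.
Sect.~\ref{sec:discussion} discusses the hypotheses and earlier work.
Complete proofs are in the appendix.

\section{Motivating example and background}
\label{sec:example}

In the schema below, \textit{Str} holds for string literals.
A package has a name and uses only packages.
An application is a package with an entry point.
A node is broken if it uses something that is not a package.
\[
\begin{array}{rl}
\textit{Pkg} &\to \extends \emptyset\ \shp{\tc{\textit{name}}{\textit{Str}}\ ;\ (\tc{\textit{uses}}{\textit{Pkg}})^*}\\
\textit{App} &\to \extends \{\textit{Pkg}\}\ \shp{\tc{\textit{entry}}{\textit{Str}}}\\
\textit{Broken} &\to \notop\ \shp{(\tc{\textit{uses}}{\textit{Pkg}})^*}
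\end{array}
\]
Take a graph in which $n_1$ and $n_2$ use each other and $n_3$ uses $n_4$.
Each of $n_1,n_2,n_3$ has a name, $n_1$ has an entry point, and there are no other triples.

The stratified construction settles \textit{Pkg} before it looks at \textit{Broken}.
We treat all labels together, in rounds.
A round keeps as many assertions as it can, and answers every \emph{negated} question by consulting the previous round.
The first round consults the empty typing.
It finds that $n_1,n_2$ are packages and that $n_1$ is an application, but it declares $n_1,n_2,n_3$ all broken.
The second round finds the same packages and application, and only $n_3$ remains broken.
Later rounds change nothing.
In general, round $i$ is right on the lowest $i$ strata, however the strata are chosen.

\subsubsection{Background}
An RDF graph $\Gr$ is a finite set of triples $(n,p,o)$, with subject $n$, property $p$ and object $o$.
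Its subjects and objects form the set $\mathit{nodes}(\Gr)$, and $\mathit{neigh}(n)$ consists of its triples with subject $n$.
We write $\props(M)$ for the properties used in a set of triples $M$, and $\uplus$ for disjoint union, an empty union being $\emptyset$.
Parts of expressions in square brackets may be left out.

\section{Syntax}
\label{sec:syntax}

The syntax is that of~\cite{inh}.
The finite set of labels $\Lab=\mathbf{Y}\uplus\mathbf{X}$ is divided into \emph{simple} labels $\mathbf{Y}$ and \emph{extendable} labels $\mathbf{X}$.

\begin{definition}[expressions]
Plain shape expressions $u$, shapes $h$ and triple expressions $e$ are generated by
\begin{align*}
u &::= h \ \big|\ \extends X\ h \ \big|\ c \ \big|\ u\orop u \ \big|\ u\andop u \ \big|\ \notop u\\
h &::= [\closed]\ [\extra P]\ \shp{e}\\
e &::= \varepsilon \ \big|\ \tc{p}{w} \ \big|\ (e\mid e) \ \big|\ (e\,;e) \ \big|\ e^*
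\end{align*}
where $X\subseteq\mathbf{X}$, $w\in\Lab$, $c$ is a Boolean function on nodes, $p$ is a property, and $P$ is a set of properties, taken to be empty when $\extra$ is absent.
We call $\tc{p}{w}$ a \emph{triple constraint}, and write $\props(e)$ for the properties in the triple constraints of $e$.
\end{definition}

\begin{definition}[schema]
A \emph{schema} $\Sch=(\mathbf{Y},\mathbf{X},\sdef,\Abs)$ has a set $\Abs\subseteq\mathbf{X}$ of \emph{abstract} labels and gives each label $z$ a plain shape expression $\sdef(z)$.
For $x\in\mathbf{X}$ it must have the form
\[ \sdef(x)=\extends X\ h\ [\andop u]. \]
Here $\extends X\ h$ is the \emph{head}, the labels in $X$ are the \emph{parents} of $x$, $\extte(x)$ is the triple expression of $h$, and $\restr(x)$ is the \emph{restriction} $u$, if there is one.
\end{definition}

The \emph{ancestor} relation is the reflexive and transitive closure of the parent relation, and \emph{descendant} is its converse.
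The set of ancestors of $x$ is $\anc(x)$, and $\anc(X)=\bigcup_{x\in X}\anc(x)$.
We call a use of $\extends$ \emph{nested} if it is not a head, that is, if it lies in a restriction or in the definition of a simple label.
Nested uses create no parents.

\section{Semantics}
\label{sec:semantics}

Fix a schema $\Sch$ and a graph $\Gr$.
An \emph{assertion} is a pair in $\mathit{nodes}(\Gr)\times\Lab$, and a \emph{typing} is a set of assertions.
Sect.~\ref{sec:sat} recalls when a typing is correct.
Sect.~\ref{sec:wd} expresses this by propositional formulas and locates their negated variables.
Sect.~\ref{sec:max} states the theorem.

\subsection{Satisfaction under a typing}
\label{sec:sat}

Table~\ref{tab:sat} defines when a set $M\subseteq\mathit{neigh}(n)$ satisfies an expression under a typing $\tau$.
The node $n$ and the typing stay the same throughout an evaluation, so the table leaves them implicit.
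We write $n,\tau\models u$ when $\mathit{neigh}(n)$ satisfies $u$ under $\tau$.
The table merges Tables~1--3 of~\cite{inh}; keeping track of $n$ gives line~6 a meaning also when $M$ is empty.

\begin{table}[t]
\caption{Satisfaction by a set $M\subseteq\mathit{neigh}(n)$ under a typing $\tau$.}
\label{tab:sat}
\centering
\begin{tabular}{r@{\ \ }l@{\quad}l}
\toprule
& expression & satisfied by $M$ if and only if\\
\midrule
1. & $\varepsilon$ & $M=\emptyset$\\
2. & $\tc{p}{w}$ & $M$ is a singleton $\{(n,p,o)\}$ and $(o,w)\in\tau$\\
3. & $e_1\mid e_2$ & $M\models e_1$ or $M\models e_2$\\
4. & $e_1\,;e_2$ & for some $M_1\uplus M_2=M$: $M_1\models e_1$ and $M_2\models e_2$\\
5. & $e^*$ & for some $M_1\uplus\dots\uplus M_r=M$ with $0\le r\le|M|$:\\
   & & \quad $M_l\models e$ for all $l$\\
6. & $c$ & $c(n)$\\
7. & $u_1\orop u_2$ & $M\models u_1$ or $M\models u_2$\\
8. & $u_1\andop u_2$ & $M\models u_1$ and $M\models u_2$\\
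9. & $\notop u$ & not $M\models u$\\
10. & $[\closed][\extra P]\shp{e}$ & $M^e\models e$, and $\props(M\setminus M^e)\cap\props(e)\subseteq P$,\\
   & & and, with $\closed$, $\props(M)\subseteq\props(e)\cup P$; here\\
   & & $M^e=\{(n,p,o)\in M\mid (o,w)\in\tau\text{ for some }\tc{p}{w}\text{ in }e\}$\\
11. & $\extends X\ h$ & for some $M'\uplus\biguplus_{x\in\anc(X)}M_x=M$: $M'\models h$ and,\\
   & & \quad for all $x\in\anc(X)$, $M_x\models\extte(x)$ and\\
   & & \quad $\bigcup_{x'\in\anc(x)}M_{x'}\models\restr(x)$ if $\restr(x)$ exists\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[correct typing]
\label{def:correct}
A typing $\tau$ \emph{supports} $(n,z)$ if either $z\notin\Abs$ and $n,\tau\models\sdef(z)$, or $z\in\Abs$ and $n,\tau\models\sdef(x)$ for some descendant $x\notin\Abs$ of $z$.
It is \emph{correct} if it supports all its elements.
\end{definition}

Line~10 hides a negation, since the set $M^e$ depends on $\tau$.
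The following lemma makes it explicit, and shows that it concerns only the properties in $P$.

\begin{lemma}
\label{lem:shape}
The first two conditions of line~10 hold if and only if there is a set $N\subseteq M$ such that
\begin{itemize}
\item[(i)] $N\models e$, and
\item[(ii)] for every $(n,p,o)\in M\setminus N$ and every triple constraint $\tc{p}{w}$ in $e$ with that property $p$, we have $p\in P$ and $(o,w)\notin\tau$.
\end{itemize}
\end{lemma}

\subsection{Well-defined schemas and their formulas}
\label{sec:wd}

A label $w$ can \emph{occur} in a definition in two ways: in a triple constraint $\tc{p}{w}$, or in the set $X$ of a sub-expression $\extends X\ h$.
An occurrence is \emph{negative} if it lies under an odd number of $\notop$, or if it is in a triple constraint $\tc{p}{w}$ of a shape whose set $P$ contains $p$.

\begin{definition}[stratification, well-defined schema]
\label{def:wd}
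A \emph{stratification} of $\Sch$ is a map $\sigma:\Lab\to\{1,\dots,k\}$ such that
\begin{itemize}
\item[(S1)] if $w$ occurs in $\sdef(z)$, then $\sigma(w)\le\sigma(z)$, and the inequality is strict if the occurrence is negative;
\item[(S2)] if $x'$ is an ancestor of $x$, then $\sigma(x')=\sigma(x)$.
\end{itemize}
Let $E_\Sch$ be the graph on $\Lab$ with an edge from $z$ to $x$ whenever $x\in X$ for some $\extends X\ h$ in $\sdef(z)$.
The schema is \emph{well-defined} if it has a stratification and $E_\Sch$ is acyclic.
\end{definition}

If one disregards the sets $X$ of nested $\extends$, these conditions are equivalent to Definitions~6 and~7 of~\cite{inh}, which phrase them through paths in a dependency graph.
The next two examples show that those sets cannot be disregarded.

\begin{example}
\label{ex:false}
Take $\Gr=\{(n_1,p,n_2),(n_2,p,n_1)\}$, no abstract labels, and
\[ y\to\notop\,(\extends\{x\}\ \shp{\varepsilon}) \qquad\qquad x\to\extends\emptyset\ \shp{\tc{p}{y}}. \]
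The only dependency recorded in~\cite{inh} is a positive one from $x$ to $y$, so the schema is accepted there with a single stratum.
Now $\tau$ supports $(n_1,y)$ exactly when $(n_2,y)\notin\tau$, and symmetrically.
Thus $\{(n_1,y)\}$ and $\{(n_2,y)\}$ are correct, while no typing containing both is.
With one stratum the maximal typing is the union of all correct typings, so it is not correct.
This contradicts Proposition~1 of~\cite{inh} as printed.
\end{example}

\begin{example}
\label{ex:loop}
The schema $x\to\extends\emptyset\ \shp{\varepsilon}\ \andop\ \extends\{x\}\ \shp{\varepsilon}$ is also accepted in~\cite{inh}.
Line~11 reduces the question whether $\emptyset\models\restr(x)$ to itself, so satisfaction is undefined.
\end{example}

From now on $\Sch$ is well-defined.
For each assertion $a$ we write the statement ``$\tau$ supports $a$'' as a propositional formula $\varphi_a$ whose variables are assertions.
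To do so, expand Def.~\ref{def:correct} by Table~\ref{tab:sat}, using Lemma~\ref{lem:shape} for line~10, with these conventions:
\begin{itemize}
\item quantifiers, which all range over finite sets, become disjunctions and conjunctions, and tests that do not involve $\tau$ become constants;
\item the test $(o,w)\in\tau$ in line~2 becomes the variable $(o,w)$;
\item ``$p\in P$ and $(o,w)\notin\tau$'' in (ii) becomes $\neg(o,w)$ if $p\in P$, and \textit{false} otherwise.
\end{itemize}
The expansion is finite: each step goes to a proper sub-expression, or passes to another definition along a non-empty path of the acyclic graph $E_\Sch$.
An occurrence of a variable is \emph{negated} if it lies under an odd number of $\neg$.

\begin{example}
On $M=\{(n,p,o_1),(n,p,o_2)\}$, the shape $\shp{(\tc{p}{w})^*}$ expands to a formula without $\neg$ that is equivalent to $(o_1,w)\land(o_2,w)$.
The shape $\extra\{p\}\ \shp{\tc{p}{w}}$ gives the exclusive or of the same two variables.
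\end{example}

\begin{lemma}
\label{lem:strata}
Let $\sigma$ be a stratification of a well-defined schema.
If the variable $(o,w)$ occurs in $\varphi_{(n,z)}$, then $\sigma(w)\le\sigma(z)$.
If the occurrence is negated, then $\sigma(w)<\sigma(z)$.
\end{lemma}

\subsection{The maximal typing}
\label{sec:max}

Given a stratification $\sigma$, the \emph{stratum} of $(n,z)$ is $\sigma(z)$.
We write $\tau|_i$ for the set of assertions of $\tau$ whose stratum is at most $i$.

\begin{definition}[maximal typing]
\label{def:max}
Let $\sigma:\Lab\to\{1,\dots,k\}$ be a stratification and put $\tau_0=\emptyset$.
For $1\le i\le k$, call a typing $\tau$ an \emph{$i$-candidate} if $\tau|_i=\tau$ and $\tau|_{i-1}=\tau_{i-1}$, and let $\tau_i$ be the union of all correct $i$-candidates.
The \emph{maximal typing} $\taumax(\Sch,\sigma,\Gr)$ is $\tau_k$.
\end{definition}

This is Definition~8 of~\cite{inh}.
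There, an $i$-candidate is checked against the schema restricted to the strata up to $i$.
This makes no difference: by (S1) and (S2) the restricted schema contains, with each label, its ancestors, its descendants and the labels occurring in its definition.

We now define the rounds of Sect.~\ref{sec:example}.
For typings $\tau$ and $\rho$, let $\varphi_a(\tau,\rho)$ be the truth value of $\varphi_a$ when a negated occurrence of a variable $b$ is read as $b\in\rho$, and any other occurrence as $b\in\tau$.
Say that $\tau$ is \emph{$\rho$-correct} if $\varphi_a(\tau,\rho)$ holds for all $a\in\tau$.
Thus $\tau$ is correct if and only if it is $\tau$-correct.

If we push the negations down to the leaves and fix $\rho$, what remains of $\varphi_a$ is built from variables and constants by $\land$ and $\lor$.
Hence
\begin{equation}
\label{eq:mono}
\varphi_a(\tau,\rho)\ \text{ and }\ \tau\subseteq\tau' \quad\text{imply}\quad \varphi_a(\tau',\rho).
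\end{equation}
So the union $\Gamma(\rho)$ of all $\rho$-correct typings is itself $\rho$-correct.
Put
\[ \rho_0=\emptyset,\qquad \rho_j=\Gamma(\rho_{j-1})\quad\text{for }j\ge1. \]
This sequence depends only on $\Sch$ and $\Gr$.

\begin{theorem}
\label{thm:main}
Let $\Sch$ be a well-defined schema and $\sigma:\Lab\to\{1,\dots,k\}$ a stratification, both in the sense of Def.~\ref{def:wd}, which counts nested $\extends$.
For every graph $\Gr$, the typing $\taumax(\Sch,\sigma,\Gr)$ is correct and equals $\rho_j$ for all $j\ge k$.
In particular, it does not depend on $\sigma$.
\end{theorem}

We may therefore write $\taumax$.
It omits no assertion that it could justify.

\begin{corollary}
\label{cor:complete}
Under the same hypotheses, an assertion belongs to $\taumax$ if and only if $\taumax$ supports it.
\end{corollary}

\section{Validation algorithm}
\label{sec:algo}

Validation asks whether given assertions belong to $\taumax$.
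For a well-defined schema, Theorem~\ref{thm:main} answers this without a stratification: compute $\rho_1,\rho_2,\dots$ until two consecutive terms are equal.
The sequence is constant from there on, so this term is $\taumax$.
At most $k+1$ rounds are needed, where $k$ is the least possible number of strata.

Each $\Gamma(\rho)$ is obtained by refinement, as in~\cite{staworko,shex2}.
Start with the typing $\tau$ of all assertions and, while some $a\in\tau$ has $\varphi_a(\tau,\rho)$ false, remove it.
By~\eqref{eq:mono}, the inclusion $\Gamma(\rho)\subseteq\tau$ is preserved.
The final $\tau$ is $\rho$-correct, so it equals $\Gamma(\rho)$.

\section{Discussion}
\label{sec:discussion}

\subsubsection{Comparison with the earlier proofs}
The proofs in~\cite{inh}, and in~\cite{shex2} for ShEx without inheritance, have two parts.
The first transfers a successful evaluation from a typing to a union of typings, and has to handle negation and strata during the transfer.
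Here closure under union is~\eqref{eq:mono}, which holds for any propositional formula, and what remains is to count negations along one branch (Lemma~\ref{lem:strata}).
The second part compares an arbitrary stratification with a most refined one.
It has no counterpart here, because the induction that gives correctness also gives independence.

\subsubsection{Choice of hypotheses}
Def.~\ref{def:wd} asks three things of nested $\extends$.
The weak inequality in (S1) is implicit in~\cite{inh}, since otherwise a schema restricted to its lower strata could mention undefined labels.
The strict inequality cannot simply be dropped, by Example~\ref{ex:false}.
The proof in~\cite{inh} relies on it too, when it places all labels of a negated sub-expression on lower strata.

Acyclicity of $E_\Sch$ serves only to keep the formulas finite (see Example~\ref{ex:loop}).
One may assume instead that an evaluator, allowed to skip calls that cannot affect its answer, terminates on all assertions and typings of $\Gr$.
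As these are finitely many, its calls to restrictions reach only a bounded depth.
Replacing deeper calls by \textit{false} gives finite formulas with the right truth values, and the proofs apply unchanged.
So the strict inequality is the only hypothesis we need beyond those that give the original statement a meaning.

\subsubsection{Limitations}
Def.~\ref{def:wd} is a sufficient condition; we do not characterize the schemas for which the conclusion holds.
The formulas $\varphi_a$ are a proof device and can be very large.
We do not address the complexity of validation, which is a separate claim in~\cite{inh}.

\subsubsection{Related work}
The language and the theorem come from~\cite{inh}, which builds on~\cite{staworko,shex2}.
Lemma~\ref{lem:shape} returns to the description of a shape by matched and remaining triples that is used in the ShEx specification~\cite{spec}, and $\extra$ is already encoded by negation in~\cite{shex2}.
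Propositional formulas over node--shape pairs have been used for SHACL validation~\cite{corman}.

The fixpoint technique is borrowed from logic programming.
The operator $\Gamma$ is that of Gelfond and Lifschitz~\cite{gl}, with greatest fixpoints in place of least ones, and its iteration is Van Gelder's alternating fixpoint~\cite{vg}.
For stratified Datalog, it is classical that this iteration agrees with the stratified semantics~\cite[Chap.~15]{ahv}, and independence of the stratification is due to Apt, Blair and Walker~\cite{abw}.
Bogaerts and Jakubowski~\cite{bj} define stable and well-founded semantics for SHACL.
Ahmetaj et al.~\cite{common} relate least and greatest fixpoint semantics of stratified shape languages by duality, and refer to~\cite{abw} for independence.
Our contribution is the direct proof for ShEx with inheritance that this technique allows, and the correction concerning nested $\extends$.

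\subsubsection{Conclusions}
Once nested $\extends$ are counted as dependencies, the maximal typing of a well-defined schema is correct and can be described without strata.
Inheritance enters the argument only through the formulas $\varphi_a$ and Lemma~\ref{lem:strata}.
For a further extension of the language, it is enough to write down these formulas and check that lemma again.

\appendix
\section*{Appendix}

\subsubsection{Proof of Lemma~\ref{lem:shape}}
By lines~1--5, a set satisfies $e$ only if each of its triples is accepted by line~2 for some triple constraint of $e$.
So (i) implies $N\subseteq M^e$.
By (ii), no triple of $M\setminus N$ is in $M^e$.
Hence the only possible witness is $N=M^e$.
For this $N$, (i) is the first condition of line~10.
In (ii), the requirement $(o,w)\notin\tau$ then holds by definition of $M^e$, and what is left is the second condition.
\qed

\subsubsection{Proof of Lemma~\ref{lem:strata}}
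Follow the expansion from the root of $\varphi_{(n,z)}$ to the given occurrence.
This branch runs through the definitions of labels $z_0,\dots,z_m$, where $z_0$ is $z$ or a descendant of $z$.
For $l<m$, it leaves $\sdef(z_l)$ at a sub-expression $\extends X\ h$, and $z_{l+1}$ is an ancestor of some $w_l\in X$.
It ends in $\sdef(z_m)$ at a triple constraint $\tc{p}{w_m}$ with $w_m=w$.
We have thus selected an occurrence of a label $w_l$ in each $\sdef(z_l)$, and (S1) and (S2) give
\[ \sigma(z)=\sigma(z_0)\ge\sigma(w_0)=\sigma(z_1)\ge\dots=\sigma(z_m)\ge\sigma(w_m)=\sigma(w). \]

The branch enters each definition at its root, at $\extte$ or at $\restr$, and none of these lies under a $\notop$.
So the negations on the branch are the $\notop$ above the selected occurrences, and possibly a final $\neg$ coming from Lemma~\ref{lem:shape}(ii).
If this final $\neg$ is present, then $p\in P$ and the occurrence of $w_m$ is negative.
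If it is absent and the number of negations is odd, then some selected occurrence lies under an odd number of $\notop$, and is negative.
In both cases (S1) makes one of the inequalities strict.
\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
We show by induction on $i=0,\dots,k$ that
\[ \tau_i\text{ is correct,}\quad\text{and}\quad \rho_j|_i=\tau_i\ \text{ for all } j\ge i. \]
For $i=0$, both $\tau_0$ and $\rho_j|_0$ are empty.
Let $i\ge1$ and $j\ge i$.
The induction hypothesis gives $\rho_{j-1}|_{i-1}=\rho_j|_{i-1}=\tau_{i-1}$.

\smallskip\noindent
\emph{An $i$-candidate $\tau$ is correct if and only if it is $\rho_{j-1}$-correct.}
Indeed, let $a\in\tau$.
By Lemma~\ref{lem:strata}, the negated variables of $\varphi_a$ lie on strata below $i$, where $\tau$ and $\rho_{j-1}$ both coincide with $\tau_{i-1}$.
So $\varphi_a(\tau,\tau)=\varphi_a(\tau,\rho_{j-1})$.

\smallskip\noindent
\emph{The typing $\rho_j|_i$ is the greatest $\rho_{j-1}$-correct $i$-candidate.}
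It is an $i$-candidate because $\rho_j|_{i-1}=\tau_{i-1}$.
For $a\in\rho_j|_i$, Lemma~\ref{lem:strata} places all variables of $\varphi_a$ on strata at most $i$.
So $\varphi_a(\rho_j|_i,\rho_{j-1})=\varphi_a(\rho_j,\rho_{j-1})$, which is true since $\rho_j=\Gamma(\rho_{j-1})$ is $\rho_{j-1}$-correct.
Finally, every $\rho_{j-1}$-correct $i$-candidate is contained in $\Gamma(\rho_{j-1})=\rho_j$, and therefore in $\rho_j|_i$.

\smallskip
Hence $\rho_j|_i$ is the greatest correct $i$-candidate, and so it equals their union $\tau_i$.
This completes the induction.
For $i=k$ we obtain that $\tau_k$ is correct and equals $\rho_j$ for all $j\ge k$.
Any two stratifications therefore give the same typing, namely $\rho_j$ for large $j$.
\qed

\subsubsection{Proof of Corollary~\ref{cor:complete}}
One direction is correctness.
Conversely, if $\taumax$ supports $a$, then $\taumax\cup\{a\}$ is $\taumax$-correct by~\eqref{eq:mono}.
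So $a\in\Gamma(\taumax)=\rho_{k+1}=\taumax$.
\qed

\begin{thebibliography}{11}

\bibitem{ahv}
Abiteboul, S., Hull, R., Vianu, V.: Foundations of Databases. Addison-Wesley (1995)

\bibitem{common}
Ahmetaj, S., Boneva, I., Hidders, J., Jakubowski, M., Labra-Gayo, J.E., Martens, W., Mogavero, F., Murlak, F., Okulmus, C., Savkovi\'c, O., \v{S}imkus, M., Tomaszuk, D.: Common foundations for recursive shape languages. arXiv:2604.20946 (2026)

\bibitem{abw}
Apt, K.R., Blair, H.A., Walker, A.: Towards a theory of declarative knowledge. In: Foundations of Deductive Databases and Logic Programming. Morgan Kaufmann (1988)

\bibitem{bj}
Bogaerts, B., Jakubowski, M.: Fixpoint semantics for recursive SHACL. In: ICLP Technical Communications, pp. 41--47 (2021). arXiv:2109.08285

\bibitem{shex2}
Boneva, I., Labra Gayo, J.E., Prud'hommeaux, E.: Semantics and validation of shapes schemas for RDF. In: ISWC, pp. 104--120 (2017). arXiv:1404.1270

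\bibitem{inh}
Boneva, I., Labra Gayo, J.E., Prud'hommeaux, E., Thornton, K., Waagmeester, A.: Shape expressions with inheritance. arXiv:2503.24299 (2025)

\bibitem{corman}
Corman, J., Florenzano, F., Reutter, J.L., Savkovi\'c, O.: Validating SHACL constraints over a SPARQL endpoint. In: ISWC, pp. 145--163 (2019)

\bibitem{gl}
Gelfond, M., Lifschitz, V.: The stable model semantics for logic programming. In: ICLP/SLP, pp. 1070--1080 (1988)

\bibitem{spec}
Prud'hommeaux, E., Boneva, I., Labra Gayo, J.E., Kellogg, G.: Shape Expressions Language 2.1. Final Community Group Report (2019). \url{http://shex.io/shex-semantics-20191008/}

\bibitem{staworko}
Staworko, S., Boneva, I., Labra Gayo, J.E., Hym, S., Prud'hommeaux, E., Solbrig, H.: Complexity and expressiveness of ShEx for RDF. In: ICDT, pp. 195--211 (2015)

\bibitem{vg}
Van Gelder, A.: The alternating fixpoint of logic programs with negation. In: PODS, pp. 1--10 (1989)

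\end{thebibliography}
\end{document}
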